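\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=25.4mm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lesm}{\leq_{\mathrm{sm}}}
\newcommand{\lecx}{\leq_{\mathrm{cx}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Plackett identity and a Slepian-type inequality\\
in the degrees of freedom of Student-$t$ copulas}
\author{Claude}
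\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lowering the degrees of freedom $\nu$ of a Student-$t$ copula is commonly understood to
increase joint risk. Fuchs recently proved that Chatterjee's rank correlation of the
bivariate copula decreases in $\nu$. The copulas themselves, however, are not ordered by
concordance, and the classical comparison theorems vary only the correlation matrix.
We derive an exact formula for the derivative in $\nu$, valid in every dimension. Like
Plackett's identity, it involves only mixed second derivatives of the test function.
It implies that, for every correlation matrix, the indicators of exceeding a common quantile
level decrease in $\nu$ in the supermodular order. The same holds on $[\nu_0,\infty]$ for
unequal levels above the median, and for layers of such levels, provided that
$\rho_{ij}\le 2q_iq_j/(q_i^2+q_j^2)$ for the $t_{\nu_0}$ quantiles involved. This bound is
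sharp as $\nu_0\to\infty$. Under these conditions, portfolio losses decrease in $\nu$ in
convex order. At a common level we also characterize the order among all Gaussian scale
mixtures and find that the Gaussian copula is the least element. Finally, Spearman's rho
moves in the opposite direction: it is strictly increasing in $\nu$ for $0<\rho<1$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Student-$t$ copulas are the standard replacement for the Gaussian copula when simultaneous
large losses matter \cite{DemartaMcNeil2005,QRM}. The copula $C_{\nu,\Sigma}$, with degrees
of freedom $\nu>0$ and $d\times d$ correlation matrix $\Sigma=(\rho_{ij})$, is the copula of
\begin{align}\label{eq:mix}
  X^\nu=Z/\sqrt{S_\nu},\qquad Z\sim N(0,\Sigma)\ \text{ and }\ S_\nu\sim\chi^2_\nu
  \ \text{ independent}.
\end{align}
The Gaussian copula corresponds to $\nu=\infty$. Frey, McNeil and Nyfeler
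\cite{FMN2001,FreyMcNeil2003} observed in simulations that lowering $\nu$ greatly inflates
the tail of the number of defaults in a credit portfolio, even though the default
probabilities and $\Sigma$ stay fixed. Asymptotic results for large portfolios support this
observation \cite{BJZ2008}. We ask whether there is an exact comparison theorem behind it.

For the parameter $\Sigma$ such a theorem is classical. Plackett's identity
\cite{Plackett1954} turns the derivative of a Gaussian expectation in $\rho_{ij}$ into a
mixed second derivative. This gives Slepian's inequality \cite{Slepian1962} and
monotonicity in the supermodular order \cite{MullerScarsini2000}. These comparisons extend to
elliptical laws with a fixed generator
\cite{DasGupta1972,BlockSampson1988,AnsariRuschendorf2021}; see \cite{Genz2004} for
Plackett's identity at fixed $\nu$.

For the parameter $\nu$, monotonicity is known for individual bivariate coefficients; see
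Table~\ref{tab:overview}. The most recent result, and our starting point, is the theorem of
Fuchs \cite{Fuchs2026} that Chatterjee's rank correlation $\xi$ \cite{Chatterjee2021} is
strictly decreasing in $\nu$. A literal analogue of Slepian's inequality is impossible.
Indeed, Kendall's tau satisfies $\tau(C')-\tau(C)=4\int(C'-C)\dd(C+C')$ and does not depend
on $\nu$. Hence two bivariate $t$ copulas with the same $\rho\in(-1,1)$ and different $\nu$
always cross. The problem is to find the part of the dependence structure that is ordered.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Quantity} & \textbf{Setting} & \textbf{Monotonicity in $\nu$} & \textbf{Reference}\\
\midrule
Kendall's $\tau$ & $d=2$ & constant & \cite{DemartaMcNeil2005}\\
Tail dependence & $d=2$, $|\rho|<1$ & strictly $\searrow$ & \cite{DemartaMcNeil2005}\\
Chatterjee's $\xi$ & $d=2$, $|\rho|<1$ & strictly $\searrow$ & \cite{Fuchs2026}\\
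\midrule
Exceedances of a common level & all $d$, all $\Sigma$ & $\searrow$ in supermodular order
  & Corollary~\ref{cor:common}\\
Layers above the median & all $d$, $\Sigma$ as in \eqref{eq:cond}
  & $\searrow$ in supermodular order & Theorem~\ref{thm:main}\\
Spearman's $\rho_S$ & $d=2$, $0<\rho<1$ & strictly $\nearrow$ & Theorem~\ref{thm:spearman}\\
\bottomrule
\end{tabular}
\caption{\small Effect of the degrees of freedom at a fixed correlation matrix.}
\label{tab:overview}
\end{table}

Our first contribution is a Plackett identity in the degrees of freedom
(Theorem~\ref{thm:plackett}). A change of $\nu$ acts on all coordinates at once and also
changes the margins of \eqref{eq:mix}. Once the margins are standardized, its effect
nevertheless splits into a sum over pairs. Each term is a mixed second derivative of the test
function, weighted by an explicit kernel that does not depend on the dimension.

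The sign of this kernel yields our main result, Theorem~\ref{thm:main}. Suppose that the
$i$th risk is a nondecreasing function of $X_i^\nu$ that varies only over a fixed compact
range of quantile levels in $(1/2,1)$. Then the vector of risks decreases in
$\nu\in[\nu_0,\infty]$ in the supermodular order, provided that
$$
  \rho_{ij}\le\frac{2q_iq_j}{q_i^2+q_j^2},\qquad i\ne j,
$$
for all $t_{\nu_0}$ quantiles $q_i,q_j$ in the respective ranges. For exceedances of a common
level the condition is void. For unequal levels, the bound is sharp as $\nu_0\to\infty$. For
nonsingular $\Sigma$ we also determine exactly when exceedances of levels above the median
are ordered on all of $(0,\infty]$ (Theorem~\ref{thm:sharp}). At a common level,
Theorem~\ref{thm:mixtures} gives a necessary and sufficient condition for two arbitrary
Gaussian scale mixtures to be ordered for all $\Sigma$. Its case $\Sigma=I$ is the known
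comparison of exchangeable Bernoulli mixtures \cite{CousinLaurent2008}, which is the closest
earlier result we know of.

Finally, we draw consequences for risk and dependence measures. Under the above condition,
portfolio losses decrease in $\nu$ in convex order, for every portfolio size and arbitrary
exposures. This proves the observation of \cite{FMN2001,FreyMcNeil2003} in terms of expected
shortfall. We also prove that Spearman's rho is strictly \emph{increasing} in $\nu$ for
$0<\rho<1$. This completes the monotonicity column of \cite[Table~1]{Fuchs2026}, where the
behavior of Spearman's rho in $\nu$ is recorded only for $\rho=0$.

Section~\ref{sec:Main} states the identity, the comparison theorem and the limiting cases.
Section~\ref{sec:Appl} contains the applications. The proofs are given in
Sections~\ref{sec:Proof2} and~\ref{sec:Proof3}.

\section{Comparison in the degrees of freedom}\label{sec:Main}

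Let $d\ge2$. The correlation matrix $\Sigma$ may be singular unless stated otherwise.
In \eqref{eq:mix} we have omitted the usual factor $\sqrt\nu$, which does not affect the
copula. The coordinates of $X^\nu$ then have density
$$
  g_\nu(x)=\kappa_\nu(1+x^2)^{-(\nu+1)/2},\qquad
  \kappa_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)},
$$
and distribution function $G_\nu$. The usual Student-$t$ quantile function is
$q_\nu=\sqrt\nu\,G_\nu^{-1}$, and $q_\infty=\Phi^{-1}$ is the standard normal one. Put
$U_i^\nu=G_\nu(X_i^\nu)$ and $U_i^\infty=\Phi(Z_i)$, so that $U^\nu$ has distribution function
$C_{\nu,\Sigma}$.

A function $F$ on $\R^d$ is \emph{supermodular} if $F(x\wedge y)+F(x\vee y)\ge F(x)+F(y)$ for
all $x,y$. For $F\in C^2$ this means $\partial_i\partial_jF\ge0$ for $i\ne j$. We write
$V\lesm V'$ if $\E F(V)\le\E F(V')$ for all supermodular $F$ for which the expectations
exist. It suffices to check bounded continuous $F$ \cite{MullerScarsini2000}. The convex
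order $\lecx$ of random variables is defined in the same way by convex functions.

\subsection{An explicit representation of the derivative}

For $s\in(0,1)$, $x,y\in\R$ and $|\rho|\le1$, define
\begin{align}
  k_\nu(s,x)&=\frac{s^{\nu-1}}{2}\sum_{l=0}^\infty\frac{s^{2l}}{\nu+2l}
    \int_0^1\frac{b^{\,l+(\nu-1)/2}}{\bigl(1+s^2x^2(1-b)\bigr)^{l+1}}\dd b,\label{eq:k}\\
  K_\nu(s,x,y;\rho)&=k_\nu(s,x)\,x\,(y-\rho x)+k_\nu(s,y)\,y\,(x-\rho y).\label{eq:K}
\end{align}
The function $k_\nu(s,x)$ is positive, even in $x$ and decreasing in $|x|$. Moreover,
$$\int_0^1k_\nu(s,0)\dd s=\sum_{l\ge0}(\nu+2l)^{-2}(\nu+2l+1)^{-1}<\infty.$$
Let $\mathcal F$ be the class of all $f\in C^2([0,1]^d)$ for which there is an
$\varepsilon>0$ such that, for every $i$, $\partial_if(u)=0$ whenever
$u_i\notin[\varepsilon,1-\varepsilon]$.

\begin{theorem}[Plackett identity in the degrees of freedom]\label{thm:plackett}
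Let $f\in\mathcal F$ and $\nu\in(0,\infty)$, and put
$\varphi(x)=f(G_\nu(x_1),\dots,G_\nu(x_d))$. Then, for every correlation matrix $\Sigma$,
\begin{align}\label{eq:plackett}
  -\frac{\mathrm d}{\mathrm d\nu}\E f(U^\nu)
  =\sum_{i<j}\int_0^1\E\left[K_\nu\Bigl(s,\frac{X_i^\nu}{s},\frac{X_j^\nu}{s};\rho_{ij}\Bigr)\,
   (\partial_i\partial_j\varphi)\Bigl(\frac{X^\nu}{s}\Bigr)\right]\dd s .
\end{align}
\end{theorem}

\subsection{Monotonicity in the supermodular order}

Let $I=[a,b]\subset(1/2,1)$, where $a=b$ is allowed. A \emph{layer on $I$} is a nondecreasing
function $h:[0,1]\to\R$ that is constant on $[0,a)$ and on $(b,1]$. For example, the indicator
of $(u,1]$ is a layer on $\{u\}$. For $u,v\in(1/2,1)$ and $\nu\in(0,\infty]$, set
$$
  r_\nu(u,v)=\frac{2\,q_\nu(u)\,q_\nu(v)}{q_\nu(u)^2+q_\nu(v)^2}\in(0,1].
$$

\begin{theorem}[Slepian-type inequality in the degrees of freedom]\label{thm:main}
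Let $h_1,\dots,h_d$ be layers on compact intervals $I_1,\dots,I_d\subset(1/2,1)$, and let
$0<\nu_0\le\nu<\nu'\le\infty$.
\begin{enumerate}
\item[(i)] If
\begin{align}\label{eq:cond}
  \rho_{ij}\le r_{\nu_0}(u,v)\qquad\text{for all } i\ne j,\ u\in I_i,\ v\in I_j,
\end{align}
then
$$
  \bigl(h_1(U_1^{\nu'}),\dots,h_d(U_d^{\nu'})\bigr)\lesm
  \bigl(h_1(U_1^{\nu}),\dots,h_d(U_d^{\nu})\bigr).
$$
\item[(ii)] If \eqref{eq:cond} holds with $|\rho_{ij}|$ in place of $\rho_{ij}$, then the same
conclusion holds with every $U_i$ replaced by $\max\{U_i,1-U_i\}$.
\end{enumerate}
\end{theorem}

Layers below the median are covered by the symmetry $U^\nu\overset{d}{=}1-U^\nu$. Since
$r_\nu(u,u)=1$, no condition remains when all coordinates are observed at the same level.

\begin{corollary}[Common level]\label{cor:common}
For every $\Sigma$, every $u\in(0,1)$ and all $0<\nu<\nu'\le\infty$,
$$
  \bigl(\ind\{U_i^{\nu'}>u\}\bigr)_{i\le d}\lesm\bigl(\ind\{U_i^{\nu}>u\}\bigr)_{i\le d}.
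$$
\end{corollary}

Condition \eqref{eq:cond} also allows levels that are far apart.

\begin{example}[Exceedance probabilities between $0.1\%$ and $5\%$]\label{ex:numbers}
Let all $I_i\subset[0.95,0.999]$. The right-hand side of \eqref{eq:cond} is at least
$r_{\nu_0}(0.95,0.999)$. This is approximately $0.546$ for $\nu_0=4$ and $0.734$ for
$\nu_0=10$, and it tends to approximately $0.830$ as $\nu_0\to\infty$. Thus the order holds
on $[4,\infty]$, in every dimension, whenever $\rho_{ij}\le0.54$ for all $i\ne j$.
\end{example}

\subsection{Limiting cases}

The behavior at the two ends of the parameter range shows that \eqref{eq:cond} reflects a
real obstruction. For $u_1,\dots,u_d\in(1/2,1)$, let
$D^\nu=(\ind\{U_i^\nu>u_i\})_{i\le d}$. We say that $D^\nu$ \emph{decreases} on an interval
if $D^{\nu'}\lesm D^\nu$ for all $\nu<\nu'$ in that interval.

\begin{theorem}[Sharpness]\label{thm:sharp}
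Let $\Sigma$ be nonsingular.
\begin{enumerate}
\item[(i)] If $\rho_{ij}<r_\infty(u_i,u_j)$ for all $i\ne j$, then $D^\nu$ decreases on
$[\nu_0,\infty]$ for some finite $\nu_0$. If $\rho_{ij}>r_\infty(u_i,u_j)$ for some $i\ne j$,
then $\E[D_i^\nu D_j^\nu]<\E[D_i^\infty D_j^\infty]$ for all large finite $\nu$, so that no
such $\nu_0$ exists.
\item[(ii)] $D^\nu$ decreases on $(0,\infty]$ if and only if $\rho_{ij}\le0$ whenever
$u_i\ne u_j$.
\item[(iii)] For every finite $\nu$ and $u_i\ne u_j$, we have
$\E[D_i^\nu D_j^\nu]<\E[D_i^\infty D_j^\infty]$ if $\rho_{ij}$ is close enough to $1$.
\end{enumerate}
\end{theorem}

At a common level, the two limits of the Student-$t$ family are extreme in a much larger
class. Fix $u\in(1/2,1)$. For a random variable $\sigma>0$ independent of $Z$, let $x_\sigma$
be the $u$-quantile of $Z_1/\sigma$, and put
$$
  B^\sigma=\bigl(\ind\{Z_i/\sigma>x_\sigma\}\bigr)_{i\le d},\qquad
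  P_\sigma=1-\Phi(\sigma x_\sigma).
$$
The choice $\sigma=1$ gives the Gaussian copula, and $\sigma=\sqrt{S_\nu}$ gives
$C_{\nu,\Sigma}$.

\begin{theorem}[Gaussian scale mixtures]\label{thm:mixtures}
The relation $B^\sigma\lesm B^{\sigma'}$ holds for all $d$ and all $\Sigma$ if and only if
$P_\sigma\lecx P_{\sigma'}$. Moreover, for all $\sigma$ and $\Sigma$,
\begin{align}\label{eq:bounds}
  B^1\lesm B^\sigma\lesm\bigl(\eta\,\ind\{Z_i>0\}\bigr)_{i\le d},
\end{align}
where $\eta$ is a Bernoulli variable with mean $2(1-u)$, independent of $Z$. For
$\sigma=\sqrt{S_\nu}$, the vector $B^\sigma$ converges in distribution to the lower bound as
$\nu\to\infty$ and to the upper bound as $\nu\to0$.
\end{theorem}

\begin{remark}[Scope]
For a fixed finite $\nu_0$, condition \eqref{eq:cond} is sufficient, and we do not claim
that it is necessary. The restriction to layers cannot simply be dropped, even for sums of
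identically distributed risks: by Theorem~\ref{thm:spearman} below, the variance of
$U_1^\nu+U_2^\nu$ is strictly increasing in $\nu$ when $0<\rho_{12}<1$.
\end{remark}

\section{Risk and dependence measures}\label{sec:Appl}

\subsection{Portfolio losses and extremes}

Let $\ell_1,\dots,\ell_d\ge0$ be integrable exposures. They may depend on each other, but
they are jointly independent of $U^\nu$, and their law does not depend on $\nu$. Consider
$$
  L^\nu=\sum_{i=1}^d\ell_i\,h_i(U_i^\nu).
$$
If $h_i$ is the indicator of $(1-p_i,1]$, this is the loss of a credit portfolio with default
probabilities $p_i$. Excess-of-loss contracts are also of this form. If a claim $Y_i$ has
distribution function $F_i$, then $\min\{(Y_i-a_i)_+,c_i\}$ is given by a layer on
$[F_i(a_i),F_i(a_i+c_i)]$, provided that this interval lies in $(1/2,1)$.

\begin{corollary}[Convex order of losses]\label{cor:loss}
Under the assumptions of Theorem~\ref{thm:main}(i), $L^{\nu'}\lecx L^\nu$. Hence every
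stop-loss premium $\E(L^\nu-t)_+$, and the expected shortfall of $L^\nu$ at every level, is
nonincreasing in $\nu\in[\nu_0,\infty]$. For a credit portfolio with equal default
probabilities, this holds on $(0,\infty]$ for every $\Sigma$.
\end{corollary}

Convex order does not compare individual quantiles, so the corollary makes no statement about
value-at-risk. The next result needs no condition on $\Sigma$.

\begin{corollary}[Order statistics and multiple tests]\label{cor:order}
Let $\Sigma$ be arbitrary, and let $Y_i^\nu=F_0^{-1}(U_i^\nu)$ for a common distribution
function $F_0$.
\begin{enumerate}
\item[(i)] As $\nu\in(0,\infty]$ increases, $\max_iY_i^\nu$ is stochastically nondecreasing
and $\min_iY_i^\nu$ is stochastically nonincreasing. If $F_0$ has a finite mean, the expected
sum of the $k$ largest $Y_i^\nu$ is nondecreasing in $\nu$ for every $k\le d$.
\item[(ii)] Let $p_i^\nu=1-U_i^\nu$ for all $i$, or $p_i^\nu=2\min\{U_i^\nu,1-U_i^\nu\}$ for
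all $i$. Then $\PP(\min_ip_i^\nu\le c)$ is nondecreasing in $\nu\in(0,\infty]$ for every
$c\in(0,1)$.
\end{enumerate}
\end{corollary}

The $p_i^\nu$ are the one-sided or two-sided null $p$-values of $t$ statistics that share a
variance estimate, as in the normal linear model. By (ii), a common cutoff for the $p$-values
that controls the familywise error rate with known variance also controls it for every $\nu$.

\subsection{Rank correlations}

Let $d=2$ and $\rho=\rho_{12}$, and write $\rho_S(\nu,\rho)$ for Spearman's rho. It is odd in
$\rho$, so we consider $\rho>0$.

\begin{theorem}[Strict monotonicity of Spearman's rho]\label{thm:spearman}
For $0<\rho<1$, the map $\nu\mapsto\rho_S(\nu,\rho)$ is a strictly increasing bijection from
$(0,\infty)$ onto
$$
  \Bigl(\tfrac2\pi\arcsin\rho,\ \tfrac6\pi\arcsin\tfrac\rho2\Bigr).
$$
In particular, Kendall's tau and Spearman's rho determine $(\nu,\rho)$ whenever $0<|\rho|<1$.
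\end{theorem}

We close by returning to Chatterjee's $\xi$. The conditional convex order of Ansari and Fuchs
\cite{AnsariFuchs} compares two regression models through the convex order of their
conditional exceedance probabilities, at every quantile level of the response. The coefficient
$\xi$ and several other dependence measures are increasing in this order
\cite[Theorem~1.5]{AnsariFuchs}. The Student-$t$ family is monotone in this order once the
common scale is included among the predictors.

\begin{corollary}[Functional dependence with observed scale]\label{cor:ccx}
For all $|\rho|\le1$, $u\in(0,1)$ and $0<\nu<\nu'<\infty$,
$$
  \PP\bigl(U_2^{\nu'}>u\mid X_1^{\nu'},S_{\nu'}\bigr)\lecx
  \PP\bigl(U_2^{\nu}>u\mid X_1^{\nu},S_{\nu}\bigr).
$$
Hence every measure of the dependence of $U_2^\nu$ on $(X_1^\nu,S_\nu)$ that is increasing in
the conditional convex order is nonincreasing in $\nu$. If the scale variables are removed
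from the conditioning and $0<|\rho|<1$, the inequality fails at $u=1/2$.
\end{corollary}

\section{Proofs of Section \ref{sec:Main}}\label{sec:Proof2}

We drop the index $\nu$ when it is fixed, and we write
\begin{align}\label{eq:N}
  N(t)=\int_0^t\frac{r^{\nu-1}}{1-r^2}\dd r=\sum_{l=0}^\infty\frac{t^{\nu+2l}}{\nu+2l},
  \qquad 0<t<1.
\end{align}
The function $N(t)/t$ is integrable on $(0,1)$.

We use the standard form of the conditional distributions. Let $\Sigma_i$ be the $i$th column
of $\Sigma$. The vector $Z-Z_i\Sigma_i$ is independent of $(Z_i,S_\nu)$, and given $X_i=x$,
the variable $(1+x^2)S_\nu$ has the $\chi^2_{\nu+1}$ distribution. Therefore
\begin{align}\label{eq:conditional}
  (X\mid X_i=x)\overset{d}{=}x\,\Sigma_i+\sqrt{1+x^2}\,W,\qquad
  W=\frac{Z-Z_i\Sigma_i}{\sqrt{S_{\nu+1}}},
\end{align}
with $S_{\nu+1}$ independent of $Z$. Note that $W_i=0$. In particular, for
$\rho=\rho_{12}\in(-1,1)$,
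\begin{align}\label{eq:conditional2}
  \PP(X_2>y\mid X_1=x)=G_{\nu+1}\left(\frac{\rho x-y}{\sqrt{(1-\rho^2)(1+x^2)}}\right).
\end{align}

The first lemma says that lowering $\nu$ amounts to a random dilation. It is an infinitesimal
form of the classical beta--gamma factorization.

\begin{lemma}\label{lem:dilation}
For every bounded Borel function $\psi$ on $\R^d$,
\begin{align}\label{eq:dilation}
  -\frac{\mathrm d}{\mathrm d\nu}\E\psi(X^\nu)
  =\int_0^1\E\bigl[\psi(X/r)-\psi(X)\bigr]\frac{r^{\nu-1}}{1-r^2}\dd r .
\end{align}
If, in addition, $\psi\in C^1$ and $x\cdot\nabla\psi(x)$ is bounded, then
\begin{align}\label{eq:dilation2}
  -\frac{\mathrm d}{\mathrm d\nu}\E\psi(X^\nu)
  =\int_0^1\E\Bigl[\frac Xt\cdot(\nabla\psi)\Bigl(\frac Xt\Bigr)\Bigr]\frac{N(t)}{t}\dd t .
\end{align}
Furthermore,
\begin{align}\label{eq:dG}
  \partial_\nu G_\nu(x)=x\int_0^1N(t)\,g(tx)\dd t,\qquad x\in\R.
\end{align}
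\end{lemma}

\begin{proof}
Let $S'$ be a copy of $S=S_\nu$, independent of $(Z,S)$. Differentiating the $\chi^2_\nu$
density gives
\begin{align}\label{eq:score}
  \frac{\mathrm d}{\mathrm d\nu}\E\psi(X^\nu)=\tfrac12\,\E\bigl[(\log S-\log S')\,\psi(X)\bigr].
\end{align}
By Frullani's integral,
$\log S-\log S'=\int_0^\infty(e^{-tS'/2}-e^{-tS/2})\,t^{-1}\dd t$. The integrand does not
change sign and $\E|\log S-\log S'|<\infty$, so Fubini's theorem applies. We have
$\E e^{-tS'/2}=(1+t)^{-\nu/2}$. Weighting the law of $S$ by $(1+t)^{\nu/2}e^{-tS/2}$ produces
the law of $S/(1+t)$. Hence \eqref{eq:score} equals
$$
  \frac12\int_0^\infty(1+t)^{-\nu/2}\,\E\bigl[\psi(X)-\psi(\sqrt{1+t}\,X)\bigr]\frac{\dd t}{t}.
$$
The substitution $r=(1+t)^{-1/2}$ gives \eqref{eq:dilation}. To obtain \eqref{eq:dilation2},
insert
$$\psi(X/r)-\psi(X)=\int_r^1(X/t)\cdot(\nabla\psi)(X/t)\,t^{-1}\dd t$$
and interchange the integrals. To obtain \eqref{eq:dG}, take $\psi(y)=\ind\{y_1\le x\}$ in
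\eqref{eq:dilation} and use $G(rx)-G(x)=-x\int_r^1g(tx)\dd t$.
\end{proof}

The second lemma identifies the kernel and determines its sign.

\begin{lemma}\label{lem:kernel}
Let $\nu\in(0,\infty)$ and $s\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $x\in\R$,
$$
  k(s,x)=\frac{1}{s^2(1+s^2x^2)\,g(sx)}\int_0^sN(t)\,g(tx)\dd t .
$$
\item[(ii)] If $x,y>0$ and $\rho\le2xy/(x^2+y^2)$, then $K(s,x,y;\rho)\ge0$.
\item[(iii)] For $u,v\in(1/2,1)$, the map $\nu\mapsto r_\nu(u,v)$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $w=s^2x^2$ and substitute $t=s\sqrt\theta$. By \eqref{eq:N}, the right-hand side
equals
$$
  \frac{s^{\nu-1}}{2(1+w)}\sum_{l=0}^\infty\frac{s^{2l}}{\nu+2l}
  \int_0^1\theta^{\,l}\left(\frac{\theta(1+w)}{1+\theta w}\right)^{(\nu+1)/2}
  \frac{\dd\theta}{\theta}.
$$
Now let $b=\theta(1+w)/(1+\theta w)$, which runs through $(0,1)$. Then
$$
  \theta=\frac{b}{1+w(1-b)},\qquad
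  \frac{\dd\theta}{\theta}=\frac{(1+w)\dd b}{b\,(1+w(1-b))},
$$
and we arrive at \eqref{eq:k}.

(ii) By symmetry, assume $x\ge y$. We can write
$$
  K(s,x,y;\rho)=k(s,x)\bigl[2xy-\rho(x^2+y^2)\bigr]+\bigl[k(s,y)-k(s,x)\bigr]\,y\,(x-\rho y).
$$
The first term is nonnegative by assumption. The second is nonnegative because
$k(s,y)\ge k(s,x)$ and $\rho\le1$.

(iii) Let $x_\nu(u)=G_\nu^{-1}(u)>0$. Implicit differentiation and \eqref{eq:dG} give
$$
  \partial_\nu\log x_\nu(u)
  =-\int_0^1N(t)\left(\frac{1+x_\nu(u)^2}{1+t^2x_\nu(u)^2}\right)^{(\nu+1)/2}\dd t,
$$
which is decreasing in $u$. For $u\le v$, the ratio $\lambda=x_\nu(u)/x_\nu(v)\in(0,1]$ is
therefore nondecreasing in $\nu$. So is $r_\nu(u,v)=2\lambda/(1+\lambda^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:plackett}}]
Since $f\in\mathcal F$, there is an $M<\infty$ such that $\partial_i\varphi(x)=0$ for
$|x_i|>M$. For $j\ne i$, the derivative $\partial_i\partial_j\varphi(x)$ vanishes unless
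$|x_i|,|x_j|\le M$. All these derivatives are bounded.

The parameter enters both through the law of $X$ and through the marginal transformation.
To separate the two, let
$$\Lambda(\mu,\nu)=\E f(G_\mu(X_1^\nu),\dots,G_\mu(X_d^\nu)).$$
By \eqref{eq:score}, $\partial_\mu G_\mu(x)$ is bounded in $x$, locally uniformly in $\mu$.
Dominated convergence shows that both partial derivatives of $\Lambda$ exist and are
continuous. The chain rule and \eqref{eq:dilation2}, applied to $\psi=\varphi$, yield
\begin{align}\label{eq:two}
  -\frac{\mathrm d}{\mathrm d\nu}\E f(U^\nu)
  =\sum_{i=1}^d\left\{\int_0^1\E\Bigl[\frac{X_i}{t}(\partial_i\varphi)\Bigl(\frac Xt\Bigr)\Bigr]
   \frac{N(t)}{t}\dd t
   -\E\Bigl[\partial_i\varphi(X)\,\frac{(\partial_\nu G_\nu)(X_i)}{g(X_i)}\Bigr]\right\}.
\end{align}

Fix $i$. For $s\in(0,1]$ put $Y^s=X/s$. The variable $Y_i^s$ has density $s\,g(sx)$, and by
\eqref{eq:conditional},
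$$
  \Psi(s,x):=\E\bigl[\partial_i\varphi(Y^s)\mid Y_i^s=x\bigr]
  =\E\Bigl[\partial_i\varphi\bigl(x\Sigma_i+\sqrt{s^{-2}+x^2}\,W\bigr)\Bigr].
$$
Condition on the $i$th coordinate in both terms of \eqref{eq:two}, and use \eqref{eq:dG} in
the second. The two terms then carry the same weight, and the $i$th summand becomes
\begin{align}\label{eq:difference}
  \int_0^1\int_{-M}^MN(t)\,x\,g(tx)\,\bigl[\Psi(t,x)-\Psi(1,x)\bigr]\dd x\dd t .
\end{align}

We next differentiate $\Psi$ in $s$. The $i$th coordinate of the argument does not move,
because $W_i=0$. Since
$\partial_s\log\sqrt{s^{-2}+x^2}=-1/(s(1+s^2x^2))$, we obtain
$$
  -\partial_s\Psi(s,x)=\frac{R(s,x)}{s(1+s^2x^2)},\qquad
  R(s,x)=\sum_{j\ne i}\E\bigl[(Y_j^s-\rho_{ij}Y_i^s)\,\partial_i\partial_j\varphi(Y^s)
  \mid Y_i^s=x\bigr].
$$
The integrands in $R$ are uniformly bounded, which justifies the differentiation. As
$N(t)\log(1/t)$ is integrable, we may insert
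$\Psi(t,x)-\Psi(1,x)=-\int_t^1\partial_s\Psi(s,x)\dd s$ into \eqref{eq:difference} and
integrate first over $t\in(0,s)$. By Lemma~\ref{lem:kernel}(i), the result is
$$
  \int_0^1\int_{-M}^Mk(s,x)\,x\,R(s,x)\,s\,g(sx)\dd x\dd s
  =\sum_{j\ne i}\int_0^1\E\bigl[k(s,Y_i^s)\,Y_i^s\,(Y_j^s-\rho_{ij}Y_i^s)\,
   \partial_i\partial_j\varphi(Y^s)\bigr]\dd s .
$$
Summing over $i$ and combining the terms $(i,j)$ and $(j,i)$ gives \eqref{eq:plackett}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(i) Let $F$ be bounded, continuous and supermodular. Each $h_i$ has at most countably many
discontinuities, and each $U_i$ is uniform. Hence $\E F(h_1(U_1),\dots,h_d(U_d))$ is continuous
under weak convergence of the copula of $U$. We may therefore assume $\nu'<\infty$. We may also
replace $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon I$ and let $\varepsilon\downarrow0$ at
the end. Since $r_{\nu_0}>0$, this makes \eqref{eq:cond} strict. By compactness,
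\eqref{eq:cond} then also holds for compact intervals $J_i\subset(1/2,1)$ that contain $I_i$
in their interior.

Extend the $h_i$ constantly to $\R$, and convolve $F$ and the $h_i$ with smooth probability
densities of small support. This produces a smooth supermodular function $\tilde F$ and
smooth layers $\tilde h_i$ on $J_i$. As the supports shrink, $\tilde F\to F$ locally uniformly
and $\tilde h_i\to h_i$ boundedly and almost everywhere. It thus suffices to show that
$\mu\mapsto\E f(U^\mu)$ is nonincreasing on $[\nu_0,\infty)$ for
$$
  f(u)=\tilde F\bigl(\tilde h_1(u_1),\dots,\tilde h_d(u_d)\bigr).
$$
This function belongs to $\mathcal F$. Fix $\mu\ge\nu_0$, and let $\varphi$ be as in
Theorem~\ref{thm:plackett} with $\mu$ degrees of freedom. For $i\ne j$ we have
$\partial_i\partial_j\varphi(x)\ge0$, with equality unless $G_\mu(x_i)\in J_i$ and
$G_\mu(x_j)\in J_j$. At such points $x_i,x_j>0$, and by Lemma~\ref{lem:kernel}(iii),
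$$
  \rho_{ij}\le r_{\nu_0}\bigl(G_\mu(x_i),G_\mu(x_j)\bigr)
  \le r_\mu\bigl(G_\mu(x_i),G_\mu(x_j)\bigr)=\frac{2x_ix_j}{x_i^2+x_j^2}.
$$
Lemma~\ref{lem:kernel}(ii) now gives
$K_\mu(s,x_i,x_j;\rho_{ij})\,\partial_i\partial_j\varphi(x)\ge0$ for all $s$ and $x$. Hence the
right-hand side of \eqref{eq:plackett} is nonnegative.

(ii) Repeat the argument with $\tilde h_i(\max\{u_i,1-u_i\})$ in place of $\tilde h_i(u_i)$.
This function is smooth because $\tilde h_i$ is constant near $1/2$. Now
$\sgn(x_ix_j)\,\partial_i\partial_j\varphi(x)\ge0$, with equality unless $G_\mu(|x_i|)\in J_i$
and $G_\mu(|x_j|)\in J_j$. Since $k$ is even, \eqref{eq:K} gives
$$
  \sgn(xy)\,K(s,x,y;\rho)=K\bigl(s,|x|,|y|;\sgn(xy)\rho\bigr),\qquad xy\ne0.
$$
Both $\rho_{ij}$ and $-\rho_{ij}$ satisfy \eqref{eq:cond}, so the integrands in
\eqref{eq:plackett} are again nonnegative.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:common}}]
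For $u>1/2$, apply Theorem~\ref{thm:main}(i) with $I_i=\{u\}$ and $\nu_0=\nu$. For $u=1/2$, the
vector equals $(\ind\{Z_i>0\})_i$ for every $\nu$. For $u<1/2$, it has the same law as
$(1-\ind\{U_i^\nu>1-u\})_i$, and $y\mapsto F(1-y_1,\dots,1-y_d)$ is supermodular whenever $F$ is.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
The first assertion of (i) follows from Theorem~\ref{thm:main} and $r_\nu\to r_\infty$. The
sufficiency in (ii) follows from Theorem~\ref{thm:main}, since $r_\nu>0$ and $r_\nu(u,u)=1$.
The remaining assertions concern a single pair, say $(1,2)$. Put $\rho=\rho_{12}\in(-1,1)$ and
$$m(\nu)=\E[D_1^\nu D_2^\nu]=1-u_1-u_2+\PP(U_1^\nu\le u_1,U_2^\nu\le u_2).$$
The function $y_1y_2$ is supermodular, so $m$ is nonincreasing wherever $D^\nu$ decreases.

(i) Let $\Phi_\rho$ and $\phi_\rho$ be the standard bivariate normal distribution function and
density, and let $z_i=\Phi^{-1}(u_i)$ and $\zeta=\sqrt{S_\nu/\nu}$. Then
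$$
  m(\nu)-m(\infty)=\E\,\Phi_\rho\bigl(\zeta q_\nu(u_1),\zeta q_\nu(u_2)\bigr)-\Phi_\rho(z_1,z_2).
$$
As $\nu\to\infty$, up to errors $o(1/\nu)$,
$$
  \E(\zeta-1)=-\frac1{4\nu},\qquad \E(\zeta-1)^2=\frac1{2\nu},\qquad
  q_\nu(u_i)=z_i+\frac{z_i^3+z_i}{4\nu};
$$
see \cite[26.7.5]{AS} for the last expansion. Also $\E|\zeta-1|^3=o(1/\nu)$. The derivatives of
$\Phi_\rho$ are bounded, so Taylor's formula at $(z_1,z_2)$ gives
$$
  m(\nu)-m(\infty)=\frac1{4\nu}\Bigl(\sum_iz_i^3\,\partial_i\Phi_\rho
  +\sum_{i,j}z_iz_j\,\partial_i\partial_j\Phi_\rho\Bigr)+o(1/\nu).
$$
Using $\partial_1\partial_2\Phi_\rho=\phi_\rho$ and
$\partial_i^2\Phi_\rho=-z_i\partial_i\Phi_\rho-\rho\phi_\rho$, we get
$$
  m(\nu)-m(\infty)=\frac{\phi_\rho(z_1,z_2)}{4\nu}\bigl(2z_1z_2-\rho(z_1^2+z_2^2)\bigr)+o(1/\nu).
$$
This is negative for large $\nu$ if $\rho>r_\infty(u_1,u_2)$.

(ii) Suppose that $\rho>0$ and $u_1>u_2$. Put $x=G_\nu^{-1}(u_1)$ and $y=G_\nu^{-1}(u_2)$.
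From $g_\nu(t)\le\kappa_\nu(1+t^2)^{-1/2}$ we get
$$u_1-u_2\le\kappa_\nu\log(x/y),\qquad u_1-\tfrac12\le\kappa_\nu\operatorname{arsinh}x.$$
Since $\kappa_\nu\sim\nu/2$ as $\nu\to0$, both $y/x$ and $1/x$ are $o(\nu)$. For all $t\ge x$,
$$
  \left|\frac{\rho t-y}{\sqrt{1+t^2}}-\rho\right|\le\frac yx+\frac1{x^2}.
$$
Let $a=\rho/\sqrt{1-\rho^2}>0$. Averaging \eqref{eq:conditional2} over $\{X_1>x\}$ gives
$$
  \frac{m(\nu)}{1-u_1}=G_{\nu+1}(a)+o(\nu)=G_1(a)+c\,\nu+o(\nu),\qquad\nu\to0,
$$
where $c=\partial_\mu G_\mu(a)|_{\mu=1}$ is positive by \eqref{eq:dG}. Thus $m(\nu)>m(0+)$ for
small $\nu$, and $m$ is not nonincreasing.

(iii) Let $u_1>u_2$, and write $m(\nu)=1-u_1-\PP(U_1^\nu>u_1,U_2^\nu\le u_2)$. For
$\nu=\infty$, the last probability is at most $\PP(Z_1-Z_2>z_1-z_2)$, which is exponentially
small in $1/(1-\rho)$. For finite $\nu$, by \eqref{eq:conditional2} and $y>0$, it is at least
$(1-u_1)\,G_{\nu+1}(-1/\sqrt{1-\rho^2})$. This is of order $(1-\rho)^{(\nu+1)/2}$ as $\rho\to1$.
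\end{proof}

The next proof rests on a convexity property of Gaussian exceedances. For the event that no
coordinate exceeds the level, the underlying monotonicity is familiar from the study of the
density of Gaussian maxima; see \cite{CCK2015}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mixtures}}]
Let $F$ be supermodular on $\{0,1\}^d$. For $p\in[0,1]$, put $z=\Phi^{-1}(1-p)$ and
$$H(p)=\E F\bigl((\ind\{Z_i>z\})_{i\le d}\bigr).$$
The function $H$ is continuous, and we claim that it is convex. By approximation, we may
assume that $\Sigma$ is nonsingular. Let $\Delta_iF$ be the increment of $F$ when its $i$th
argument changes from $0$ to $1$. By supermodularity, $\Delta_iF$ is nondecreasing in the
other arguments. Differentiating with respect to each of the $d$ thresholds gives, for $0<p<1$,
\begin{align*}
  H'(p)&=\sum_{i=1}^d\E\bigl[\Delta_iF\bigl((\ind\{Z_j>z\})_{j\ne i}\bigr)\mid Z_i=z\bigr]\\
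  &=\sum_{i=1}^d\E\,\Delta_iF\bigl((\ind\{Z_j-\rho_{ij}Z_i>(1-\rho_{ij})z\})_{j\ne i}\bigr).
\end{align*}
As $p$ increases, $z$ decreases, and every indicator in the last line is nondecreasing. This
proves the claim.

Conditioning on $\sigma$ gives $\E F(B^\sigma)=\E H(P_\sigma)$. Hence
$P_\sigma\lecx P_{\sigma'}$ implies $B^\sigma\lesm B^{\sigma'}$. For the converse, take
$\Sigma=I$ and $F(y)=\psi(d^{-1}\sum_iy_i)$ with $\psi$ convex on $\R$. This $F$ is
supermodular, and $\E F(B^\sigma)\to\E\psi(P_\sigma)$ as $d\to\infty$ by the conditional law
of large numbers.

Since $0<P_\sigma<1/2$ and $\E P_\sigma=1-u$, convexity gives
$$
  H(1-u)\le\E H(P_\sigma)\le(2u-1)H(0)+2(1-u)H(1/2),
$$
which is \eqref{eq:bounds}. Finally, let $\sigma=\sqrt{S_\nu}$. As $\nu\to\infty$, the $t$
copula converges to the Gaussian copula. As $\nu\to0$, the density of $\log S_\nu$ is bounded
by $(\nu/2)^{\nu/2}/\Gamma(\nu/2)\to0$. Therefore
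$\PP(\delta\le P_\sigma\le1/2-\delta)\to0$ for every $\delta>0$. So $P_\sigma$ converges to the
law on $\{0,1/2\}$ with mean $1-u$, and $B^\sigma$ converges to the upper bound.
\end{proof}

\section{Proofs of Section \ref{sec:Appl}}\label{sec:Proof3}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:loss}}]
For convex $\psi$ and fixed $\ell_i\ge0$, the function $y\mapsto\psi(\sum_i\ell_iy_i)$ is
supermodular. Condition on the exposures and apply Theorem~\ref{thm:main}(i), or
Corollary~\ref{cor:common} in the case of equal default probabilities. The claim about
expected shortfall at level $\alpha\in(0,1)$ follows from its representation as
$\min_t\{t+\E(L^\nu-t)_+/(1-\alpha)\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:order}}]
(i) Let $n_t^\nu=\sum_i\ind\{Y_i^\nu>t\}=\sum_i\ind\{U_i^\nu>F_0(t)\}$. By
Corollary~\ref{cor:common}, $\E\psi(n_t^\nu)$ is nonincreasing in $\nu$ for convex $\psi$; this
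is trivial if $F_0(t)\in\{0,1\}$. The choices $\psi(n)=(1-n)_+$ and $\psi(n)=(n-d+1)_+$ give the
assertions about the maximum and the minimum. The sum of the $k$ largest values equals
$\int_\R(\min\{n_t^\nu,k\}-k\ind\{t<0\})\dd t$, and $\min\{n,k\}$ is concave in $n$.

(ii) The one-sided case is contained in (i). For the two-sided case, apply
Theorem~\ref{thm:main}(ii) with $I_i=\{1-c/2\}$, the corresponding indicators, and the
function $\prod_i(1-y_i)$, which is supermodular on $[0,1]^d$.
\end{proof}

The proof for Spearman's rho uses the star ordering of gamma distributions \cite{vanZwet1964},
which we rederive in strict form. Passing from a star ordering to a majorization is an idea
of Marshall, Olkin and Proschan \cite{MOP1967}. Here we apply it to the angles of a random
triangle.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:spearman}}]
Let $T_1,T_2,T_3$ be independent $\chi_\nu^2$ variables, and let $V_i=1/T_i$. It is known
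\cite{QRM,HeinenValdesogo2020} that
$$
  \rho_S(\nu,\rho)=\frac6\pi\,\E\arcsin\left(\frac{\rho\,V_1}{\sqrt{(V_1+V_2)(V_1+V_3)}}\right).
$$
Consider the triangle in $\R^3$ with vertices $\sqrt{V_i}\,e_i$, and let $A_i$ be its angle at
the $i$th vertex. Then
$$
  \cos A_1=\frac{V_1}{\sqrt{(V_1+V_2)(V_1+V_3)}},\qquad
  \tan A_i=T_i\sqrt{V_1V_2+V_1V_3+V_2V_3}.
$$
So the angles are acute, their sum is $\pi$, and their tangents are proportional to the $T_i$.
By exchangeability,
\begin{align}\label{eq:angles}
  \rho_S(\nu,\rho)=\frac2\pi\,\E\sum_{i=1}^3\omega(A_i),\qquad
  \omega(a)=\arcsin(\rho\cos a).
\end{align}
The function $\omega$ is strictly concave on $(0,\pi/2)$, because
$$\omega''(a)=-\rho(1-\rho^2)\cos a\,(1-\rho^2\cos^2a)^{-3/2}.$$

Let $\nu<\nu'$, and let $Q_\nu$ be the $\chi^2_\nu$ quantile function. We claim that
$Q_\nu/Q_{\nu'}$ is strictly increasing. Fix $p\in(0,1)$ and put $c=Q_{\nu'}(p)/Q_\nu(p)$. The
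logarithm of the ratio of the densities of $cS_\nu$ and $S_{\nu'}$ is an affine function plus
$\frac12(\nu-\nu')\log t$. It is strictly convex and tends to $+\infty$ as $t\downarrow0$. The
difference of the densities therefore has sign pattern $(+,-)$ or $(+,-,+)$. The difference of
the distribution functions vanishes at $0$, at $Q_{\nu'}(p)$ and at $\infty$. This forces the
second pattern and shows that the difference is negative on $(Q_{\nu'}(p),\infty)$. Hence
$cQ_\nu(p')>Q_{\nu'}(p')$ for $p'>p$, as claimed.

Couple the two models by $T_i=Q_\nu(p_i)$ and $T_i'=Q_{\nu'}(p_i)$, where $p_1,p_2,p_3$ are
independent and uniform. The sum in \eqref{eq:angles} is symmetric, so we may relabel them such
that $p_1<p_2<p_3$. Then $A_1<A_2<A_3$ and $A_1'<A_2'<A_3'$. By the claim,
$\tan A_i/\tan A_i'$ is strictly increasing in $i$. Both triples sum to $\pi$, so this ratio is
less than $1$ for $i=1$ and greater than $1$ for $i=3$. Thus $A_1<A_1'$ and $A_3>A_3'$. This means
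that $(A_i)$ majorizes $(A_i')$ and is not a permutation of it. Karamata's inequality gives
$\sum_i\omega(A_i)<\sum_i\omega(A_i')$ almost surely. By \eqref{eq:angles},
$\rho_S(\nu,\rho)<\rho_S(\nu',\rho)$.

Spearman's rho is continuous under pointwise convergence of copulas, and hence continuous in
$\nu$. As $\nu\to\infty$, it tends to the Gaussian value $\frac6\pi\arcsin\frac\rho2$. As
$\nu\to0$, the copula tends to the mixture of the upper and lower Fr\'echet--Hoeffding bounds
with weights $\frac12\pm\frac1\pi\arcsin\rho$ \cite[Theorem~4]{MNS2022}. Spearman's rho of this
mixture is $\frac2\pi\arcsin\rho$. This identifies the range. The last assertion follows
because $\tau=\frac2\pi\arcsin\rho$ determines $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ccx}}]
Let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard normal variables, independent of
$(Z_1,S_\nu)$. Put
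$$Y_j^\nu=\bigl(\rho Z_1+\sqrt{1-\rho^2}\,\varepsilon_j\bigr)/\sqrt{S_\nu}.$$
The vector $(Y_1^\nu,\dots,Y_n^\nu)$ is of the form \eqref{eq:mix}, with all off-diagonal
correlations equal to $\rho^2$. By Corollary~\ref{cor:common}, the average
$n^{-1}\sum_{j\le n}\ind\{G_\nu(Y_j^\nu)>u\}$ decreases in $\nu$ in convex order. As
$n\to\infty$, it converges boundedly and almost surely to
$$\PP(U_2^\nu>u\mid Z_1,S_\nu)=\PP(U_2^\nu>u\mid X_1^\nu,S_\nu).$$
This proves the inequality.

For the last assertion, \eqref{eq:conditional2} shows that $\PP(U_2^\nu>1/2\mid X_1^\nu)$ has
essential supremum $G_{\nu+1}(|\rho|/\sqrt{1-\rho^2})$. By \eqref{eq:dG}, this is strictly
increasing in $\nu$ when $\rho\ne0$. A variable that is smaller in convex order cannot have a
larger essential supremum.
\end{proof}

\end{document}
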